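# An elementary proof of the formula for the intermediate efficiency of symmetric multinomial tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirakhmedov (2022) found the intermediate asymptotic relative efficiency of two symmetric tests of uniformity when the number of cells grows with the sample size. His proof rests on a central limit theorem for sums of functions of the cell frequencies. We show that no limit law is needed: two crude polynomial tail bounds, obtained from Taylor's formula and Hölder's inequality, determine the efficiency. One argument covers sparse, very sparse and dense models, and the Lyapunov condition of the original theorem is not used.

**Keywords.** Intermediate efficiency, multinomial distribution, symmetric statistics, tests of uniformity.

**MSC (2020):** 62G10, 62G20

## 1. Introduction

Suppose that $n$ independent observations fall into $N=N(n)$ cells with probabilities $p_m=(1+\varepsilon_m)/N$, and let $\eta_1,\dots,\eta_N$ be the resulting frequencies. The hypothesis $H_0$ says that all $\varepsilon_m=\varepsilon_{m,n}$ vanish. Write
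$$\lambda_n=\frac nN,\qquad \varepsilon(n)=\frac1N\sum_{m=1}^N\varepsilon_m^2,\qquad \nabla_n=\frac{n\varepsilon(n)}{\sqrt N}.$$
The family $\Im_{alt}$ of intermediate alternatives is defined by
$$\nabla_n\to\infty,\qquad (1+\lambda_n)\max_m\varepsilon_m^2\to0. \tag{1.1}$$
The *$h$-test* rejects $H_0$ when $S_n^h=\sum_m h(\eta_m)$ is large.

The main result of Mirakhmedov (2022), Theorem 2.1 there, tells how many observations a $\psi$-test needs to match the level and power of an $h$-test against such alternatives. The limiting ratio of the sample sizes is the intermediate asymptotic relative efficiency (IARE). We know of no proof other than the original one. That proof expands the mean and the variance under the alternative, the latter separately for three regimes of $\lambda_n$. It then applies the normal approximation of Mirakhmedov (1992) to both statistics and works out the asymptotics of the critical values at the unknown sample size.

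We replace the variance asymptotics, the normal approximation and the analysis of critical values by one comparison. Under the alternative, the $h$-test rejects and accepts with probabilities at least $c\nabla_n^{-4/5}$ each. The power of the $\psi$-test is within $O(\nabla_n^{-3/2})$ of $0$ or of $1$ when its sample size is below or above the right value by a constant factor. Since $3/2>4/5$, the formula follows.

Comparing two tests through a weak law under the alternative and moderate deviations under the hypothesis is the scheme of Kallenberg (1983); see also Inglot (1999) and Inglot et al. (2019). In that scheme non-degeneracy of the power is a separate requirement, which Inglot et al. (2019) already verify by bounds instead of limit laws. For symmetric statistics, Mirakhmedov (2016) derived both this requirement and the weak law from asymptotic normality. The use of regularly varying $N$ goes back to Quine and Robinson (1985). Our contribution is the pair of direct bounds in Proposition 2.1(ii)–(iii), and the observation that they suffice.

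The statements are collected in Section 2 and proved in Section 3.

## 2. Main Results

Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants, and $\|X\|_r=(E|X|^r)^{1/r}$. The symbols $P_0,E_0$ refer to the hypothesis and $P_1,E_1$ to the alternative. When only one sample size is involved we write $\lambda,\varepsilon,\nabla$ without $n$.

Let $\xi\sim Poi(\lambda)$ and $\xi_m\sim Poi(np_m)$ be independent, and put $\varphi_\mu(x)=(x-\mu)^2-x$. Then $E\varphi_\lambda(\xi)=0$ and $E\varphi_\lambda^2(\xi)=2\lambda^2$. For a function $h$ with $Eh^2(\xi)<\infty$ that is nonlinear on the non-negative integers, define
$$g(x)=\frac{h(x)-Eh(\xi)-\lambda^{-1}\operatorname{cov}(h(\xi),\xi)(x-\lambda)}{\sigma(h)},\qquad \rho(h,\lambda)=\frac{Eg(\xi)\varphi_\lambda(\xi)}{\sqrt2\,\lambda},$$
where $\sigma(h)>0$ is the normalizing constant. Thus
$$Eg(\xi)=E\xi g(\xi)=0,\qquad Eg^2(\xi)=1. \tag{2.1}$$
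Linear terms cancel on summing over the cells. Hence the standardized statistic and its shift are
$$\tilde S_n^h=\frac{S_n^h-NEh(\xi)}{\sigma(h)\sqrt N}=\frac1{\sqrt N}\sum_m g(\eta_m),\qquad
\kappa_n(h)=\frac{\sum_mEh(\xi_m)-NEh(\xi)}{\sigma(h)\sqrt N}=\frac1{\sqrt N}\sum_m Eg(\xi_m).$$

We write $h\in\mathbf S$ if $\rho(h,\lambda_n)\to\rho_h>0$. The sign is the one appropriate to an upper-tailed test, as in the original proof, which uses $\kappa_n(h)\to+\infty$. The function $h$ may depend on $n$.

**Proposition 2.1.** Let $h\in\mathbf S$, let (1.1) hold, and put $T_n=\tilde S_n^h-\kappa_n(h)$. Then:

(i) $\kappa_n(h)\sim\rho_h\nabla_n/\sqrt2$.

(ii) $E_1|T_n|^{7/4}=O(\nabla_n^{1/4})$. Consequently $P_1\{|T_n|\ge\delta\nabla_n\}=O(\nabla_n^{-3/2})$ for each $\delta>0$.

(iii) For each $z\in\mathbb R$ and either sign, $P_1\{\pm T_n>z\}\ge c\nabla_n^{-4/5}$ for large $n$. □

The proof uses two simple facts about the Poisson distribution. The upper bound in the first is known; see Dümbgen and Wellner (2020).

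**Lemma 2.1.** Let $I$ be a set of cells of total probability $p<1$. The law of $\eta_I=(\eta_m)_{m\in I}$ has a density $D$ with respect to the law of $\xi_I=(\xi_m)_{m\in I}$. At a point whose coordinates sum to $x$,
$$1-\frac{(x-np)^2}{n(1-p)}\le D\le\frac1{1-p}. \qquad\square$$

Call $t=t_n$ *small* if $(1+\lambda)t^2\to0$. By (1.1), an estimate valid for all small $t$ holds uniformly for $|t|\le\max_m|\varepsilon_m|$.

**Lemma 2.2.** Let $s,t$ be small, $X\sim Poi(\lambda(1+s))$ and $\mu=\lambda(1+t)$. For fixed $r\ge2$,
$$E|X-\mu|^r=O(\lambda+\lambda^{r/2}),\qquad E|\varphi_\mu(X)|^r=O(\lambda^2+\lambda^r). \qquad\square$$

### 2.1. IARE of two $h$-tests

Fix $z\in\mathbb R$. The level and the power of the $h$-test are
$$\alpha_n=P_0\{\tilde S_n^h>z+\kappa_n(h)\},\qquad \beta_n=P_1\{\tilde S_n^h>z+\kappa_n(h)\}.$$
The $\psi$-test of level $\alpha_n$, with $k$ observations and $N(k)$ cells, rejects when $\tilde S_k^\psi>u_k$, where
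$$P_0\{\tilde S_k^\psi>u_k\}\le\alpha_n\le P_0\{\tilde S_k^\psi\ge u_k\}. \tag{2.2}$$
An exact critical value, when there is one, satisfies (2.2). Randomizing at $u_k$ to attain size $\alpha_n$ is also allowed.

We say that the $\psi$-test *wins at $k$* if its power is at least $\beta_n$, and that it *loses* otherwise.

**Definition 2.1.** Let $k_n$ be the least integer such that the $\psi$-test wins at every $k\ge k_n$. The IARE of the $h$-test with respect to the $\psi$-test is $\lim k_n/n$. □

Conditions (a), (c), (d) and (f) below carry their labels from Mirakhmedov (2022).

**Theorem 2.1.** Let $h,\psi\in\mathbf S$ and let the alternatives belong to $\Im_{alt}$. Assume:

(a) $N(\cdot)$ is regularly varying of index $q\in(0,2)$.

(c) $-\log P_0\{\tilde S_n^h>y_n\}\sim\tau_ny_n^2$ for $y_n=z+\kappa_n(h)$, where $0<\tau_n\to\tau\in[0,1/2]$.

(d) For some $a_n\to\infty$, one has $-\log P_0\{\tilde S_n^\psi>y_n\}\sim y_n^2/2$ whenever $y_n\to\infty$ and $y_n=o(a_n)$.

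(f) $\nabla_n=o(a_n)$.

Then $k_n$ is finite for large $n$, and $k_n\to\infty$. Under the convention of the original proof that the tests are compared at the same distance from the hypothesis, that is,
$$\varepsilon(k_n-1)\sim\varepsilon(k_n)\sim\varepsilon(n), \tag{2.3}$$
one has
$$\lim\frac{k_n}n=\lim\left(2\tau_n\frac{\rho^2(h,\lambda_n)}{\rho^2(\psi,\lambda_{k_n})}\right)^{1/(2-q)}=b^{1/(2-q)},\qquad b:=\frac{2\tau\rho_h^2}{\rho_\psi^2}. \tag{2.4}$$
□

**Remark 2.1.** The original theorem also assumes the Lyapunov condition (b), namely $E|g(\xi)|^3=o(\sqrt N)$. It requires more moments in the definition of $\mathbf S$, and it requires (c) for all $y_n=O(\kappa_n(h))$. None of this is needed here.

**Remark 2.2.** In Mirakhmedov (2022), convention (2.3) appears inside the proof, around formulas (3.10)–(3.12). We display it because (2.4) is false without it. Using only the first relation in (2.3), we shall prove that
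$$\nabla_{k_n}^2/\nabla_n^2\to b. \tag{2.5}$$
For $\varepsilon(n)=n^{-\gamma}$ with $0<2\gamma<2-q$, this gives $k_n/n\to b^{1/(2-q-2\gamma)}$.

## 3. Proofs

The proposition and the theorem are proved first, and the two lemmas last.

**Proof of Proposition 2.1.** The density of $Poi(\mu)$, $\mu=\lambda(1+t)$, with respect to $Poi(\lambda)$ is $L_t(x)=(1+t)^xe^{-\lambda t}$. Where no argument is shown, functions are evaluated at $\xi$. Primes denote derivatives in $t$; at $t=0$ these are the Charlier polynomials. Direct computation gives
$$EL_sL_t=e^{\lambda st},\qquad L_t''=\frac{L_t\,\varphi_\mu}{(1+t)^2}. \tag{3.1}$$

*Part* (i). Put $F(t)=EgL_t$, so that $Eg(\xi_m)=F(\varepsilon_m)$. By the Cauchy–Schwarz inequality, $e^{\lambda t}F(t)$ is an everywhere convergent power series in $1+t$, so we may differentiate under the expectation. By (2.1),
$$F(0)=F'(0)=0,\qquad F''(0)=\sqrt2\,\lambda\rho(h,\lambda).$$
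Differentiating the first identity in (3.1) three times in each variable gives
$$F'''(t)^2\le E(L_t''')^2=\lambda^3(6+18v+9v^2+v^3)e^{v},\qquad v=\lambda t^2.$$
So for small $t$,
$$F''(t)=F''(0)+O(\lambda^{3/2}|t|)=\sqrt2\,\lambda(\rho_h+o(1)). \tag{3.2}$$
Therefore $F(\varepsilon_m)=\lambda\varepsilon_m^2(\rho_h+o(1))/\sqrt2$ uniformly in $m$. Summing over $m$ proves (i).

*Part* (ii). If $t$ is small, then so is $s=(1+t)^8-1$, and $L_t^8=e^{\lambda(s-8t)}L_s\le CL_s$. By (3.1) and Lemma 2.2,
$$\|L_t\|_8=O(1),\qquad E|L_t''|^8=O(\lambda^2+\lambda^8). \tag{3.3}$$
Let $\bar L=N^{-1}\sum_mL_{\varepsilon_m}$. Since $\sum_m\varepsilon_m=0$, Taylor's formula and Minkowski's inequality give $\|\bar L-1\|_8\le\varepsilon\sup_t\|L_t''\|_8$, with the supremum over $|t|\le\max_m|\varepsilon_m|$. Hence
$$NE(\bar L-1)^8\le CN\varepsilon^8(\lambda^2+\lambda^8)=C\nabla^2\big(\varepsilon^6+(\lambda\varepsilon)^6\big)=O(\nabla^2). \tag{3.4}$$

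Split $T_n$ into the sums over $m\le N/2$ and over $m>N/2$. (Working with partial sums is a classical device for conditioned variables; cf. Holst (1979).) Each half of the cells has probability $1/2+o(1)$. By Lemma 2.1, within one half we may therefore replace the $\eta_m$ by the independent $\xi_m$ at the cost of a factor $3$ in any non-negative expectation.

Put $W_m=g(\xi_m)/\sqrt N$. Symmetrization by independent random signs, followed by Jensen's inequality in the signs, yields
$$E_1|T_n|^{7/4}\le C\,E\Big(\sum_mW_m^2\Big)^{7/8}.$$
Separate the terms with $\bar L(\xi_m)\le2$ from the others. Apply Jensen's inequality to the former and the subadditivity of $x^{7/8}$ to the latter:
$$E\Big(\sum_mW_m^2\Big)^{7/8}\le\big(Eg^2\bar L\,\mathrm I\{\bar L\le2\}\big)^{7/8}+N^{1/8}E|g|^{7/4}\bar L\,\mathrm I\{\bar L>2\}\le2+2N^{1/8}\|\bar L-1\|_8.$$
The last step uses $Eg^2=1$, the bound $\bar L\le2(\bar L-1)$ on $\{\bar L>2\}$, and Hölder's inequality. By (3.4) the right side is $O(\nabla^{1/4})$. The tail bound follows from Markov's inequality.

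*Part* (iii). We construct a weight $Y$, a Riesz product, that moves the mean of $T_n$ by any prescribed constant. The conclusion is then drawn as in the Paley–Zygmund inequality.

For $j\le N/4$, pair the cells $2j-1$ and $2j$. All pairs lie in the first half. Denote the frequencies of the $j$-th pair by $x,y$ and their means by $\mu,\nu$, and set
$$f_j=\lambda\left[\frac{x(x-1)}{\mu^2}-\frac{2xy}{\mu\nu}+\frac{y(y-1)}{\nu^2}\right]
=\lambda\left[\frac{\varphi_\mu(x)}{\mu^2}-\frac{2(x-\mu)(y-\nu)}{\mu\nu}+\frac{\varphi_\nu(y)}{\nu^2}\right].$$
For fixed $\theta\in\mathbb R$ let $Y=\prod_j(1+\theta f_j/\sqrt N)$.

Condition on the totals of the pairs and on the unpaired frequencies. The pairs become independent, and in a pair with total $s$ the frequency $x$ is binomial with parameters $s$ and $\mu/(\mu+\nu)$. Each of $x(x-1)/\mu^2$, $xy/(\mu\nu)$ and $y(y-1)/\nu^2$ then has mean $s(s-1)/(\mu+\nu)^2$, so $f_j$ has conditional mean zero. This gives the exact identities
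$$E_1Y=1,\qquad E_1T_nY=E_1T_n+\frac\theta N\sum_jE_1\big[(g(\eta_{2j-1})+g(\eta_{2j}))f_j\big]. \tag{3.5}$$

To evaluate them, note that by (1.1)
$$\omega:=\frac{1+\lambda^{-1}}{\sqrt N}=\frac{(1+\lambda)\varepsilon}{\nabla}=o(\nabla^{-1}).$$
When the frequencies are the Poisson variables $\xi_m$, the second form of $f_j$ together with Lemma 2.2, (3.1) and (3.2) gives, for either cell $m$ of the pair,
$$Ef_j=0,\quad Ef_j^2=O(1),\quad Ef_j^4=O(N\omega^2),\quad Eg(\xi_m)f_j=\frac{F''(\varepsilon_m)}\lambda=\sqrt2\rho_h+o(1). \tag{3.6}$$

Now let $I$ consist of one or two cells, and let $m\in I$. Lemmas 2.1 and 2.2 give
$$\|D-1\|_{28/5}=O\big((1+\lambda)/n\big)=O(\omega/\sqrt N).$$
Also $E|g(\xi_m)|^{7/4}\le\|L_{\varepsilon_m}\|_8=O(1)$ by (3.3). Since $\frac47+\frac14+\frac5{28}=1$, Hölder's inequality shows that for any function $w$,
$$\big|E_1g(\eta_m)w(\eta_I)-Eg(\xi_m)w(\xi_I)\big|\le C\omega N^{-1/2}\|w(\xi_I)\|_4.$$
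Taking $w=1$ and summing over $m$ gives $E_1T_n\to0$. Taking $w=f_j$ shows that each expectation in the sum in (3.5) is $2\sqrt2\rho_h+o(1)$, uniformly in $j$. Thus
$$E_1T_nY\to\theta\rho_h/\sqrt2. \tag{3.7}$$

Next apply Lemma 2.1 to the first half of the cells. By (3.6) and the inequality $(1+u)^4\le1+4u+8u^2+3u^4$,
$$E_1Y^4\le3\prod_j\big(1+O(1/N)\big)=O(1),\qquad P_1\{Y<0\}\le3\sum_j\frac{\theta^4Ef_j^4}{N^2}=o(\nabla^{-2}).$$

Choose $\theta=\pm\sqrt2(z+2)/\rho_h$. Then $E_1(\pm T_n-z)Y\to2$ by (3.5) and (3.7). The product $(\pm T_n-z)Y$ can be positive only if $\pm T_n>z$ or $Y<0$. Hölder's inequality with the same three exponents, together with part (ii), gives for large $n$
$$1\le E_1(\pm T_n-z)Y\le C\nabla^{1/7}\big(P_1\{\pm T_n>z\}+o(\nabla^{-2})\big)^{5/28}.$$
This proves (iii). □

**Proof of Theorem 2.1.** Proposition 2.1 and condition (c) give
$$\min(\beta_n,1-\beta_n)\ge c\nabla_n^{-4/5},\qquad -\log\alpha_n=(b+o(1))\rho_\psi^2\nabla_n^2/4. \tag{3.8}$$

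Splitting the cells into halves, Lemma 2.1 gives $E_0(\tilde S_n^h)^2\le6$, so $\alpha_n=O(\nabla_n^{-2})$. For fixed $k$ the power of the $\psi$-test is at most $N(k)^k\alpha_n=o(\beta_n)$. Hence $k_n\to\infty$.

*Claim. Suppose that, along some subsequence, $k=k(n)\to\infty$ and $\nabla_k^2/\nabla_n^2\to x\in[0,\infty]$. Then the $\psi$-test eventually wins at $k$ if $x>b$, and eventually loses if $x<b$.*

First let $x>0$. Fix $s$ strictly between $x$ and $b$, and put $y=\rho_\psi\nabla_n\sqrt{s/2}$. Then $y\to\infty$, and $y=O(\nabla_k)=o(a_k)$ by (f). It suffices to treat subsequences on which $k(n)$ is strictly increasing, so (d) applies. Together with Proposition 2.1(i) it gives
$$-\log P_0\{\tilde S_k^\psi>y\}\sim s\rho_\psi^2\nabla_n^2/4,\qquad \kappa_k(\psi)/y\to\sqrt{x/s}. \tag{3.9}$$

If $x>s>b$, then $P_0\{\tilde S_k^\psi>y\}<\alpha_n$ by (3.8) and (3.9), so $u_k\le y$ by (2.2). By Proposition 2.1(ii), the probability of acceptance is at most
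$$P_1\{\tilde S_k^\psi\le y\}=O(\nabla_n^{-3/2})=o(1-\beta_n).$$
If $x<s<b$, then in the same way $u_k>y$, and the power is at most
$$P_1\{\tilde S_k^\psi>y\}=O(\nabla_n^{-3/2})=o(\beta_n).$$

There remains the boundary case $x=0<b$, in which every symmetric test loses. Here $N,\lambda,\varepsilon_m$ refer to the sample size $k$. We use the inequality of Carlen et al. (2006, Theorem 1.1): for a uniform random permutation $\varpi$ and a non-negative $N\times N$ matrix $A$,
$$E\prod_mA_{m,\varpi(m)}\le\prod_m\Big(\frac1N\sum_lA_{m,l}^2\Big)^{1/2}.$$
Let $M$ be the likelihood ratio averaged over all permutations of the cells. Since $\sum_l\varepsilon_l=0$ and $e^u\le1+u+u^2$ for $|u|\le1$,
$$E_0M^2=E\Big(1+\frac1N\sum_m\varepsilon_m\varepsilon_{\varpi(m)}\Big)^k\le E\prod_me^{\lambda\varepsilon_m\varepsilon_{\varpi(m)}}\le\prod_m\big(1+4\lambda^2\varepsilon_m^2\varepsilon(k)\big)^{1/2}\le e^{2\nabla_k^2}.$$
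By symmetry and the Cauchy–Schwarz inequality, the power is at most $\alpha_n^{1/2}e^{\nabla_k^2}\le e^{-c\nabla_n^2}=o(\beta_n)$. The claim is proved.

Since $\nabla_k\to\infty$, the case $x=\infty$ shows that $k_n$ is finite for large $n$. Let $x$ be a limit point of $\nabla_{k_n}^2/\nabla_n^2$. By (a) and the first relation in (2.3), $\nabla_{k_n-1}\sim\nabla_{k_n}$. The test wins at $k_n$, so $x\ge b$. It loses at $k_n-1$, so $x\le b$. This proves (2.5).

Put $R(u)=u^2/N(u)$. By (2.3), relation (2.5) says that $R(k_n)/R(n)\to b$. The function $R$ is regularly varying of index $2-q>0$. So $k_n/n\to t\in[0,\infty]$ along a subsequence implies $R(k_n)/R(n)\to t^{2-q}$ (Bingham et al. 1987, Theorem 1.5.2). Hence $t=b^{1/(2-q)}$. The middle expression in (2.4) has the same value because $k_n\to\infty$. □

**Remark 3.1.** The boundary case, and with it the permutation inequality, serves only irregular sequences $\varepsilon(\cdot)$. Suppose that $\varepsilon(k+1)\sim\varepsilon(k)$ and that $\nabla_{k_n}/\nabla_n\to0$ along a subsequence, with $b>0$. Then the first $k\ge k_n$ with $\nabla_k^2\ge b\nabla_n^2/2$ already contradicts the claim for $x=b/2$.

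**Remark 3.2.** One may instead hold the distance $\varepsilon(n)$ fixed while $k$ varies, so that the alternative given to the $\psi$-test depends on both $n$ and $k$. Suppose that whenever $\liminf k/n>0$, this alternative satisfies (1.1) and $\nabla_n=o(a_k)$. Suppose also that its distance is equivalent to $\varepsilon(n)$ if $k=O(n)$, and that its value of $\nabla$ is of larger order than $\nabla_n$ if $k/n\to\infty$. The proof of the claim then applies unchanged, with $x=(\lim k/n)^{2-q}>0$, and again gives (2.4).

**Proof of Lemma 2.1.** Write $\pi_j(a)=e^{-a}a^j/j!$, and put $a=n(1-p)$ and $j=n-x$. The frequencies are distributed as the $\xi_m$ given $\sum_m\xi_m=n$. Hence $D=\pi_j(a)/\pi_n(n)$ for $j\ge0$. For $j<0$ we have $D=0$ and $(j-a)^2\ge4a$, so both bounds hold.

Let $j\ge0$. The function $\pi_j(\cdot)$ is maximal at $j$. Since $(1+1/j)^j<e<(1+1/j)^{j+1}$, the sequence $\pi_j(j)$ decreases and $j\pi_j(j)$ increases. So $D\le1$ if $j=n$, while for $j<n$
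$$a\pi_j(a)=(j+1)\pi_{j+1}(a)\le(j+1)\pi_{j+1}(j+1)\le n\pi_n(n).$$
This is the upper bound. For $j\ge1$, the inequality $\log u\ge1-1/u$ gives
$$D\ge\frac{\pi_j(a)}{\pi_j(j)}=e^{j\log(a/j)+j-a}\ge e^{-(j-a)^2/a}\ge1-\frac{(j-a)^2}a,$$
and for $j=0$ we have $D\ge e^{-a}\ge1-a$. As $j-a=np-x$, the lower bound follows. □

**Proof of Lemma 2.2.** Let $\lambda\ge1$. Then $|EX-\mu|=o(\sqrt\lambda)$, and the central Poisson moment of order $2l$ is $O(\lambda^l)$. Hence $\|X-\mu\|_{2r}=O(\sqrt\lambda)$ and $\|X\|_r=O(\lambda)$, which gives both bounds.

Let $\lambda\le1$. The Poisson series gives $EX^r=O(\lambda)$ and $E(X(X-1))^r=O(\lambda^2)$. Both bounds follow, because $\mu=O(\lambda)$ and $\varphi_\mu(X)=X(X-1)-2\mu X+\mu^2$. □

## Conclusion

Under the alternative, the IARE formula requires only the first-order shift of the statistics, a moment bound of order $7/4$, and a polynomial lower bound on both tails. All three follow from square integrability and $\rho_h>0$, whatever the behaviour of $\lambda_n$. The argument does not identify a limit of $\beta_n$, and the theorem does not assert one. If non-degeneracy of the power is assumed, as in Kallenberg's setting, then Proposition 2.1(iii) and the lower bound in Lemma 2.1 can be omitted. For a particular pair of tests in $\mathbf S$, the only probabilistic conditions left to check are the large deviation conditions (c) and (d) under the hypothesis.
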